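# On integer solutions to random two-sided max-linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A two-sided max-linear system can have an integer solution only if every equation contains two coefficients, one on each side, with equal fractional parts. We ask how many variables $m$ random equations need before an integer solution exists.

Suppose that the coefficients are independent and identically distributed, that their integer and fractional parts are independent, and that two fractional parts agree with positive probability. As the integer parts are spread out, the number of variables needed tends in distribution to one plus a sum of $m$ independent birthday waiting times, and we bound the error explicitly. For exponential coefficients of mean $K$ recorded to precision $1/q$, the number is $(1\pm\varepsilon)\,m\,4^q/\binom{2q}{q}$ with probability exponentially close to one in $m$, provided that $K\ge C\sqrt q/\varepsilon^4$ for an absolute constant $C$.

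## 1. Introduction

The subject of this paper is the probability that a two-sided max-linear system with random real coefficients has an integer solution.

We write $a\oplus b=\max(a,b)$ and $a\otimes b=a+b$. For $A\in\mathbb R^{m\times n}$ and $x\in\mathbb R^n$, the vector $Ax=A\otimes x$ has components $\max_j(a_{ij}+x_j)$. All other products are conventional. We consider the *two-sided system*
$$Ax=Bx \tag{1.1}$$
and the *system with separated variables*
$$Ax=By. \tag{1.2}$$

Butkovič and MacCaig [5] observed that an integer solution requires each row to contain an entry of $A$ and an entry of $B$ with the same fractional part. They called this Property One$^+$FP, and used the name Property OneFP when each row contains exactly one such pair. Under Property OneFP they solved both systems, and later the associated programs [6], in strongly polynomial time. They also argued informally that Property OneFP is the typical way for random matrices to pass the test.

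Passing the test does not produce a solution, because the chosen pairs must all attain their row maxima at the same vector. When data are recorded to finite precision, coincidences occur with positive probability, and it is natural to ask how many variables are needed to make use of them. We have not found this question in the literature.

Let the coefficients be independent copies of $U+\Phi$, where $U$ is an integer, $\Phi\in[0,1)$ is independent of $U$, and $\Phi$ has at least one atom. Add columns to $A$ and $B$ one at a time, and let $\tau$ be the number of columns at which (1.1) first has an integer solution. We compare $\tau$ with a birthday experiment. Each draw consists of a fair choice of side and a copy of $\Phi$, and we stop when two draws have opposite sides and equal values. Let $R$ be the number of draws before the last, and let $r=\mathbb E R$.

In Section 4, we show that if no value of $U$ has probability greater than $1/K$, then
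$$d_{\rm TV}\bigl(\tau,\ 1+R_1+\dots+R_m\bigr)\le \frac{2m^2(mr+1)}{K}, \tag{1.3}$$
where the $R_i$ are independent copies of $R$ and $d_{\rm TV}$ is total variation distance. The equations share all their variables, yet in the limit their demands for variables are independent and simply add up. The distribution of $U$ does not appear in the limit.

The bound (1.3) requires $K$ to grow with $m$. In Section 5, we remove this requirement when $\mathbb P(U=u+1)\ge\exp(-1/K)\,\mathbb P(U=u)$ for all $u$. If $K\ge Cr/\varepsilon^4$, then $\tau-1$ lies within $\varepsilon mr$ of $mr$, except with probability $2\exp(-\varepsilon^2m/C)$. For $q$ equally likely fractional parts,
$$r=r_q:=4^q\Big/\binom{2q}{q}\sim\sqrt{\pi q}.$$
For $q=1,2,10,100$ this is approximately $2,\ 2.67,\ 5.68,\ 17.75$. In Section 6, we apply these results to Property OneFP, to integer max-linear programs and to (1.2).

Real two-sided systems are equivalent to mean payoff games [1], for which strongly polynomial algorithms have recently been announced; see [7]. Such algorithms do not say how likely a solution is. The closest probabilistic results that we know concern real solutions. When $q=1$, real and integer solvability coincide, and the limit in (1.3) gives
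$$\mathbb P(\tau\le n)\to 2^{1-n}\sum_{k\ge m}\binom{n-1}{k}.$$
This is the formula of Wendel [16] and Cover [8] for conventional linear systems. Its max-linear version can be obtained by lifting to Puiseux series, the technique used for average-case analysis in [2], and we do not claim it as new. Lifting does not respect the integrality of $x$ when $q>1$, so we use a different method, based on the spanning trees of Section 3. Thresholds for conventional random integer programs are studied in [3].

Two of our tools have earlier sources. The trees are related to the types of Develin and Sturmfels [9], and Corollary 3.2(a) is a form of Postnikov's result that such trees are determined by their degree vectors [15, Section 12]. Lemma 4.2 is an isolation argument in the manner of [13]; see [11] for network flows and [12] for games. All the proofs are included.

As an illustration, take the multiprocessor interactive system of [4,5], in which two groups of $n$ processors must complete $m$ pairs of products simultaneously. Let the processing times be independent and exponential with a large mean, recorded to one decimal place. With real starting times, about $m$ processors are needed in each group. With integer starting times, about $2.84\,m$ are needed.

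## 2. Preliminaries

An *entry* $e$ of (1.1) is a position in $A$ or in $B$. It has a row $i(e)$, a column $j(e)$, a *side* ($A$ or $B$) and a value $w_e$. We put $u_e=\lfloor w_e\rfloor$ and $\varphi_e=w_e-u_e$. Two entries *match* if they lie in the same row, on opposite sides, and have the same fractional part.

An entry is *active* at $x$ if it maximises $w_e+x_{j(e)}$ over all entries of its row, on both sides. Thus $x$ is a solution if and only if every row has active entries on both sides. If $x$ is integer, then active entries on opposite sides of a row match, and every active entry maximises $u_e+x_{j(e)}$ in its row.

We call a system *solvable* if it has an integer solution. The *reduced system* is obtained by deleting column $n$ from both matrices. A system without columns is not solvable.

**Lemma 2.1.**

(a) *Every integer solution of the reduced system extends to one of the full system, in which $x_n$ may be any sufficiently small integer.*

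(b) *If the system is solvable and the reduced system is not, then there is a greatest integer solution with $x_n=0$.*

**Proof.** For (a), column $n$ has no active entry when $x_n$ is small. For (b), the integer solutions are closed under $\oplus$ and under adding an integer to all components. At every solution some entry of column $n$ is active, since otherwise that column could be deleted. Hence the solutions with $x_n=0$ are bounded above. They form a nonempty set of integer vectors closed under $\oplus$, which therefore has a greatest element. $\square$

In all probabilistic statements, the values $a_{ij},b_{ij}$ $(1\le i\le m,\ j\ge1)$ are independent copies of $U+\Phi$, as in Section 1. We write $\mu$ for the law of $\Phi$, and
$$\rho=\sum_\varphi\mu(\{\varphi\})^2>0$$
for the probability that two copies of $\Phi$ agree. We shall assume one of the following conditions, with $K\geq 1$:

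- (H1) $\mathbb P(U=u)\le1/K$ for all $u\in\mathbb Z$;
- (H2) $\mathbb P(U=u+1)\ge\exp(-1/K)\,\mathbb P(U=u)$ for all $u\in\mathbb Z$.

By Lemma 2.1(a), the first $n$ columns form a solvable system if and only if $\tau\le n$. Almost surely $\tau<\infty$, because some column of $A$ equals the corresponding column of $B$.

We say that two draws of the birthday experiment match if they have opposite sides and equal values. Thus $R\ge d$ means that no two of the first $d$ draws match. In particular, $R\geq 1$.

**Lemma 2.2.** *We have $\rho(r+1)\le4$, and $\mathbb P(R\ge yr)\le2^{1-y/3}$ for all $y\ge0$.*

**Proof.** Disjoint blocks of draws are independent, so $\mathbb P(R\ge k\ell)\le\mathbb P(R\ge\ell)^k$. Taking $\ell=2$ gives
$$r+1=\sum_{d\ge0}\mathbb P(R\ge d)\le2\sum_{k\ge0}(1-\rho/2)^k=4/\rho.$$
For $\ell=\lceil2r\rceil\le3r$, Markov's inequality gives $\mathbb P(R\ge\ell)\le1/2$. Hence $\mathbb P(R\ge yr)\le2^{-\lfloor y/3\rfloor}$. $\square$

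The birthday problem with two colours is classical [10,14]. We need only its mean.

**Lemma 2.3.** *Suppose that $\mu$ consists of $q$ atoms with masses $\mu_1,\dots,\mu_q$. If all masses equal $1/q$, then $r=r_q$. If all lie between $1/(\alpha q)$ and $\alpha/q$, then $(r_q+1)/\alpha\le r+1\le\alpha(r_q+1)$.*

**Proof.** Make the draws at the times of a Poisson process of rate one. The time of the first match has mean $r+1$, so
$$r+1=\int_0^\infty\prod_{k=1}^q\Bigl(1-\bigl(1-\exp(-\mu_ks/2)\bigr)^2\Bigr)\,ds .$$
For equal masses, the substitution $y=1-\exp(-s/2q)$ gives
$$r+1=2q\int_0^1(1-y^2)^{q-1}(1+y)\,dy=r_q+1.$$
The first integrand decreases in each $\mu_k$, so the second claim follows by rescaling $s$. $\square$

## 3. Trees and integer solutions

Nothing in this section is random. We describe the situation in which the system is solvable but the reduced system is not.

### 3.1. Dominant trees

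A *tree* is a set $G$ of $m+n-1$ entries whose pairs $(i(e),j(e))$ form a spanning tree of the complete bipartite graph on the rows and columns. We root it at column $n$. The entry of $G$ that leads from row $i$ towards the root is the *parent* $p_i$ of row $i$. The other entries of $G$ in that row are its *children*. Each column $j<n$ contains exactly one child. If row $i$ has $d_i$ children, then $d=(d_1,\dots,d_m)$ is the *degree vector* of $G$, and $|d|:=\sum_id_i=n-1$.

The *potentials* of $G$ are the unique $x\in\mathbb Z^n$, $z\in\mathbb Z^m$ such that $x_n=0$ and
$$u_e+x_{j(e)}=z_{i(e)}\qquad(e\in G).$$
The *slack* of an entry $e$ is $z_{i(e)}-x_{j(e)}-u_e$. We use two properties of trees.

- For an integer $\delta\ge1$, the tree $G$ is *$\delta$-dominant* if every entry outside $G$ has slack at least $\delta$. *Dominant* means $1$-dominant.
- The tree $G$ is *critical* if, in every row, no two children match and the parent matches some child.

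For a given tree, the first property depends only on the integer parts and the second only on the fractional parts.

**Lemma 3.1.** *Let $G$ be dominant with potentials $x,z$. Let $y\in\mathbb Z^n$ satisfy $y_j-x_j>y_n-x_n$ for some $j$. Then there is a row in which every entry maximising $u_e+y_{j(e)}$ is a child.*

**Proof.** Let $\Delta=\max_j(y_j-x_j)$, and let $J$ be the set of columns attaining this maximum. Then $n\notin J$. Choose $j\in J$ nearest to the root, and let $i$ be the row of the child in column $j$. Every entry $e$ of row $i$ satisfies $u_e+y_{j(e)}\le z_i+\Delta$, with equality if and only if $e\in G$ and $j(e)\in J$. Equality holds for the child in column $j$. It fails for $p_i$, whose column is nearer to the root. $\square$

**Corollary 3.2.**

(a) *At most one dominant tree has a given degree vector.*

(b) *At most one tree is both dominant and critical.*

**Proof.** Let $G\ne G'$ be dominant, with column potentials $x,x'$. The tree $G$ consists exactly of the entries that maximise $u_e+x_{j(e)}$ in their rows, and likewise for $G'$. Hence $x\ne x'$, and we may assume that $x'_j>x_j$ for some $j$. By Lemma 3.1, in some row $i$ all entries of $G'$ are children in $G$. Thus $d'_i+1\le d_i$. If $G'$ is critical, then two of these entries match, so $G$ is not critical. $\square$

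### 3.2. A sufficient condition

**Proposition 3.3.** *If some tree is $m$-dominant and critical, then the system is solvable and the reduced system is not.*

**Proof.** Let $x,z$ be the potentials. In each row $i$, choose a child $c_i$ that matches $p_i$. Let $h_j$ be the number of children other than $c_1,\dots,c_m$ on the path from the root to column $j$, and put $y_j=x_j-h_j$.

Fix a row $i$ and write $h=h_{j(p_i)}$. The path to column $j(p_i)$ avoids row $i$, so $h\le m-1$. In row $i$, the quantity $u_e+y_{j(e)}$ equals $z_i-h$ for $p_i$ and $c_i$, and $z_i-h-1$ for the other children. For entries outside the tree it is at most $z_i-m\le z_i-h-1$. Since $p_i$ and $c_i$ match, both are active at $y$. Hence $y$ is a solution.

If the reduced system were solvable, then Lemma 2.1(a) would give an integer solution to which Lemma 3.1 applies. All active entries in some row would be children, so two children would match. This contradicts criticality. $\square$

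### 3.3. A necessary condition

The converse holds up to rounding. For a tree $G$ and $e\in G$, put $\eta_e=1$ if $\varphi_e>\varphi_{p_{i(e)}}$, and $\eta_e=0$ otherwise.

**Proposition 3.4.** *Suppose that the system is solvable and the reduced system is not. Then there are a tree $G$ and vectors $x\in\mathbb Z^n$, $z\in\mathbb Z^m$ with $x_n=0$ such that:*

(a) *$u_e+\eta_e+x_{j(e)}=z_{i(e)}$ for all $e\in G$;*

(b) *$u_e+x_{j(e)}\le z_{i(e)}$ for all $e\notin G$;*

(c) *no two children match;*

(d) *each $p_i$ matches either a child or an entry $e\notin G$ for which equality holds in (b).*

**Proof.** Let $x$ be the greatest integer solution with $x_n=0$. Put $v_e=w_e+x_{j(e)}$, let $\zeta_i$ be the largest $v_e$ in row $i$, and let $z_i=\lfloor\zeta_i\rfloor$. In each row, mark two matching entries that are active at $x$.

Start with $J=\{1,\dots,n-1\}$ and repeat the following step until $J$ is empty. Let $\mathbf 1_J$ be the indicator vector of $J$. Since $x+\mathbf 1_J$ is not a solution, there is a row $i$ whose active entries at $x+\mathbf 1_J$ all lie on one side. The maximum of this row exceeds $\zeta_i$, as otherwise both marked entries would still be active. Therefore an active entry $e$ of this row has $j(e)\in J$ and
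$$\zeta_i-1<v_e\le\zeta_i. \tag{3.1}$$
Declare one such $e$ a child of row $i$, and delete $j(e)$ from $J$.

When row $i$ receives its first child, the columns of its marked entries are not both in $J$. Otherwise both entries would attain the largest possible value $\zeta_i+1$. Let $p_i$ be a marked entry whose column is outside $J$ at that moment. If row $i$ never receives a child, take either marked entry.

The column of $p_i$ is either $n$ or was deleted before the columns of all children of row $i$. Hence passing alternately from a column to the row of its child, and from a row $i$ to the column of $p_i$, always leads to column $n$. The $m+n-1$ chosen entries therefore form a tree $G$ with the stated parents and children.

The fractional part of $\zeta_i$ is $\varphi_{p_i}$, so (3.1) gives (a). Taking integer parts in $v_e\le\zeta_i$ gives (b), and the other marked entry gives (d). Finally, suppose that children $e,e'$ match, and that $e$ was chosen first. Then $v_e=v_{e'}$ by (3.1). Both columns were in $J$ when $e$ was chosen, so $e'$ was also active, on the opposite side. This contradiction proves (c). $\square$

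## 4. The limit law

Fix $n$. For a vector $d$ of nonnegative integers with $|d|=n-1$, let $Q_\delta(d)$ be the probability that some $\delta$-dominant tree has degree vector $d$. For $\lambda\ge0$ and a tree $G$, define
$$g_i(G)=\mathbf 1[\text{no two children of row }i\text{ match}]\Bigl(\mathbf 1[p_i\text{ matches a child}]+\lambda\,\mu(\{\varphi_{p_i}\})\Bigr).$$
Also put
$$\omega_\lambda(k)=\mathbb P(R=k)+\lambda\rho\,\mathbb P(R\ge k)\qquad(k\ge0).$$
When $\lambda=0$, the product $\prod_ig_i(G)$ is the indicator that $G$ is critical. Positive $\lambda$ will be used in Section 5.

**Lemma 4.1.** *With the sum taken over all trees of degree vector $d$,*
$$\sum_G\mathbb P(G\text{ is }\delta\text{-dominant})\;\mathbb E\prod_ig_i(G)=Q_\delta(d)\prod_i\omega_\lambda(d_i).$$

**Proof.** Group together the trees that differ only in the sides of their entries. Exchanging $a_{ij}$ with $b_{ij}$ preserves the distribution, so all trees in a group have the same probability of being $\delta$-dominant.

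For a uniformly chosen tree of the group, the sides and fractional parts of its entries are independent draws of the birthday experiment. Regard the children of row $i$ as the first $d_i$ draws and the parent as the next. Then $g_i$ has mean $\omega_\lambda(d_i)$, and different rows are independent. Finally, by Corollary 3.2(a), the probabilities of $\delta$-dominance add up to $Q_\delta(d)$. $\square$

**Lemma 4.2.** *Under (H1), $Q_\delta(d)\ge1-2mn\delta/K$.*

**Proof.** Consider the transportation problem of maximising $\sum_eu_e\xi_e$ subject to $\xi\ge0$ and
$$\sum_{i(e)=i}\xi_e=d_i+\frac1m\quad(1\le i\le m),\qquad\sum_{j(e)=j}\xi_e=1\quad(1\le j\le n).$$
It is feasible because both totals equal $n$. Its dual constraints are $z_{i(e)}-x_{j(e)}\ge u_e$.

The support of a feasible $\xi$ is connected and spanning. Indeed, the supplies of the rows in a component add up to an integer, which forces the component to contain all $m$ rows. Hence the support of an optimal vertex is a tree $G$. Since $\xi_e\le1$, row $i$ contains at least $d_i+1$ entries of $G$. Counting entries shows that $G$ has degree vector $d$. By complementary slackness, the potentials of $G$ are the unique optimal dual solution with $x_n=0$. In particular, all slacks are nonnegative.

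For an entry $e$, consider the same problem with the variable $\xi_e$ deleted. It remains feasible, and by the same argument it has a unique optimal dual solution with $x_n=0$. Let $\theta_e$ be the value of $z_{i(e)}-x_{j(e)}$ at that solution. This is an integer that does not depend on $u_e$.

If $e\notin G$, then our optimal vertex is also optimal for the smaller problem, so the slack of $e$ is $\theta_e-u_e$. Consequently, $G$ is $\delta$-dominant unless $\theta_e-\delta<u_e\le\theta_e$ for some $e$. Each of these $2mn$ events has probability at most $\delta/K$. $\square$

**Theorem 4.3.** *Assume (H1), and let $\nu=1+R_1+\dots+R_m$. Then, for every $n\geq1$,*
$$\mathbb P(\tau=n)\ge\Bigl(1-\frac{2m^2n}{K}\Bigr)\mathbb P(\nu=n),$$
*and $d_{\rm TV}(\tau,\nu)\le2m^2(mr+1)/K$.*

**Proof.** The events "$G$ is $m$-dominant and critical" are disjoint by Corollary 3.2(b), and each implies $\tau=n$ by Proposition 3.3. Integer and fractional parts are independent, so Lemma 4.1 with $\lambda=0$ gives
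$$\mathbb P(\tau=n)\ge\sum_{|d|=n-1}Q_m(d)\prod_i\mathbb P(R=d_i).$$
Lemma 4.2 now gives the first claim. It follows that
$$d_{\rm TV}(\tau,\nu)=\sum_n\max\bigl(0,\ \mathbb P(\nu=n)-\mathbb P(\tau=n)\bigr)\le\frac{2m^2}{K}\,\mathbb E\nu ,$$
and $\mathbb E\nu=mr+1$. $\square$

The central limit theorem gives the width of the transition.

**Corollary 4.4.** *Fix $\mu$, and let $m\to\infty$ under (H1) with $K/m^3\to\infty$. Then $(\tau-mr)/\sqrt{m\operatorname{Var}R}$ tends in distribution to the standard normal law.*

## 5. The threshold when $K$ does not grow with $m$

If $K$ is fixed and $m$ is large, ties between integer parts can no longer be neglected. We therefore use Proposition 3.4, and compare each approximate tree with a dominant one by increasing the integer parts of its entries.

**Proposition 5.1.** *Assume (H2). Let $t\ge1$ be an integer, $\gamma=(t+2)/K$ and $\lambda=\exp(t/K)/t$. Then, for every $n\geq1$,*
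$$\mathbb P(\tau=n)\le\exp\bigl(\gamma(m+n-1)\bigr)\sum_{|d|=n-1}\prod_i\omega_\lambda(d_i).$$

**Proof.** Write $\psi(u)=\mathbb P(U=u)$ and $F(u)=\mathbb P(U\le u)$. By (H2), for every integer $\theta$,
$$F(\theta+t)\ge F(\theta)+\psi(\theta)/\lambda. \tag{5.1}$$

Fix a tree $G$, and let $E_G$ be the event that it satisfies Proposition 3.4(a)–(d) for some $x,z$ with $x_n=0$. Condition on the values of the entries of $G$. Then (a) determines $x$ and $z$. Put $\theta_e=z_{i(e)}-x_{j(e)}$ for $e\notin G$.

Consider row $i$, and let $e,e'$ range over its entries outside $G$. Multiplying the inequalities (5.1) and discarding nonnegative terms gives
$$\prod_eF(\theta_e+t)\ge\prod_eF(\theta_e)+\frac1\lambda\sum_e\psi(\theta_e)\prod_{e'\ne e}F(\theta_{e'}). \tag{5.2}$$
The conditional probability that row $i$ satisfies (b)–(d) is zero if two of its children match. Otherwise it equals $\prod_eF(\theta_e)$ if $p_i$ matches a child, and is at most
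$$\mu(\{\varphi_{p_i}\})\sum_e\psi(\theta_e)\prod_{e'\ne e}F(\theta_{e'})$$
if it does not. By (5.2), it is in every case at most $g_i(G)\prod_eF(\theta_e+t)$.

The rows are conditionally independent. Summing over the integer parts of the entries of $G$, we obtain
$$\mathbb P\bigl(E_G\mid(\varphi_e)_{e\in G}\bigr)\le\prod_ig_i(G)\sum_{u\in\mathbb Z^G}\ \prod_{e\in G}\psi(u_e)\prod_{e\notin G}F(\theta_e+t). \tag{5.3}$$

The numbers $\eta_e$ are fixed by the conditioning, so $u'_e=u_e+\eta_e+t+1$ defines a bijection of $\mathbb Z^G$. With integer parts $u'$, the potentials of $G$ are $x_j$ and $z_i+t+1$. Hence $F(\theta_e+t)$ is exactly the probability that an entry $e\notin G$ has slack at least one with respect to these potentials. Moreover, $\psi(u_e)\le\exp(\gamma)\,\psi(u'_e)$ by (H2). The sum in (5.3) is therefore at most
$$\exp\bigl(\gamma(m+n-1)\bigr)\,\mathbb P(G\text{ is dominant}).$$

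By Proposition 3.4, $\mathbb P(\tau=n)\le\sum_G\mathbb P(E_G)$. The result follows from Lemma 4.1 and $Q_1(d)\le1$. $\square$

**Theorem 5.2.** *There is an absolute constant $C$ with the following property. If $0<\varepsilon\le1$ and (H2) holds with $K\ge Cr/\varepsilon^4$, then, for every $m$,*
$$\mathbb P\bigl(|\tau-1-mr|\ge\varepsilon mr\bigr)\le2\exp(-\varepsilon^2m/C).$$
*The same bound therefore holds for the probability that (1.1) is solvable when $n\le(1-\varepsilon)mr$, and for the probability that it is not solvable when $n\ge(1+\varepsilon)mr$.*

**Proof.** Put $\kappa=\sqrt{r/K}$ and suppose that $\kappa\le1/20$. Apply Proposition 5.1 with $t=\lceil1/\kappa\rceil$. Then $\gamma\le\gamma r\le2\kappa$ and $\lambda\le3\kappa$. Define
$$W(\beta)=\sum_{k\ge0}\omega_\lambda(k)\exp(\beta k/r).$$

Let $|\beta|\le1/5$. Since $1/5<(\ln2)/3$, the tail bound of Lemma 2.2 gives an absolute constant $C_1$ such that
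$$\mathbb E\exp(\beta R/r)\le1+\beta+C_1\beta^2,\qquad\sum_{k\ge0}\mathbb P(R\ge k)\exp(\beta k/r)\le C_1(r+1).$$
As $\rho(r+1)\le4$, it follows that
$$W(\beta)\le\exp(\beta+C_1\beta^2+12C_1\kappa).$$

Now let $|\beta|\le1/10$. Since $\tau$ is almost surely finite, Proposition 5.1 gives
$$\mathbb E\exp\Bigl(\beta\,\frac{\tau-1}{r}\Bigr)\le\exp(\gamma m)\,W(\beta+\gamma r)^m\le\exp\bigl(m(\beta+C_2\beta^2+C_2\kappa)\bigr)$$
for an absolute constant $C_2\ge5$. By Markov's inequality with $\beta=\pm\varepsilon/(2C_2)$, each of the two tails has probability at most
$$\exp\Bigl(-m\Bigl(\frac{\varepsilon^2}{4C_2}-C_2\kappa\Bigr)\Bigr).$$
Take $C=64C_2^4$. Then $\kappa\le\varepsilon^2/(8C_2^2)\le1/20$, and the last expression is at most $\exp(-\varepsilon^2m/(8C_2))$. $\square$

**Corollary 5.3.** *Let the coefficients be independent exponential variables of mean $K$, rounded down to multiples of $1/q$. There is an absolute constant $C$ such that, for $0<\varepsilon\le1$ and $K\ge C\sqrt q/\varepsilon^4$, the conclusions of Theorem 5.2 hold with $r_q=4^q/\binom{2q}{q}$ in place of $r$.*

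**Proof.** The integer part is geometric, satisfies (H2), and is independent of the fractional part. The masses of $\mu$ are proportional to $\exp(-k/(qK))$ for $0\le k<q$. Lemma 2.3 with $\alpha=\exp(1/K)$ gives $r=r_q(1+O(1/K))$, uniformly in $q$. Since $r_q\le2\sqrt q$, we may apply Theorem 5.2 with $\varepsilon/2$. $\square$

**Remark 1.** Condition (H2) cannot be replaced by (H1) in Theorem 5.2. Let $K$ be an integer and let the coefficients be uniform on the multiples of $1/q$ in $[0,K)$. Then $x=0$ is a solution as soon as every row of both matrices contains the value $K-1/q$. This fails with probability at most $2m\exp(-n/(qK))$. For fixed $q$ and $K$, we therefore have $\tau=O(\log m)$ with high probability.

**Remark 2.** For fixed $K$, Theorem 5.2 locates the transition up to a relative error $O((r/K)^{1/4})$. We do not prove that $\tau/m$ converges for fixed $K$, or that the factor $m^3$ in Theorem 4.3 is best possible.

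## 6. Consequences

### 6.1. How typical is Property OneFP?

For systems of fixed size, we can make the informal argument of [5] precise and find the chance that a system with Property OneFP is solvable.

**Corollary 6.1.** *Fix $n>m$, let $\mu$ be uniform on $q$ values, and assume (H1). As $q\to\infty$ with $K/q^{m+1}\to\infty$,*
$$\mathbb P(\text{OneFP}\mid\text{solvable})\to1,\qquad\mathbb P(\text{solvable}\mid\text{OneFP})\to\frac{1}{(2n^2)^m}\binom{n+m-1}{2m}.$$

**Proof.** For fixed $k$ we have $\mathbb P(R=k)=k/(2q)+O(q^{-2})$. The sum of $d_1\cdots d_m$ over all $d$ with $|d|\le n-1$ is the coefficient of $s^{n-1}$ in $s^m(1-s)^{-2m-1}$, which is $\binom{n+m-1}{2m}$. The error in Theorem 4.3 is $O(\sqrt q/K)=o(q^{-m})$. Hence
$$\mathbb P(\text{solvable})\sim\binom{n+m-1}{2m}(2q)^{-m}.$$

A row contains exactly one matching pair with probability $n^2/q+O(q^{-2})$, and more than one with probability $O(q^{-2})$. Thus $\mathbb P(\text{OneFP})\sim(n^2/q)^m$, while One$^+$FP holds without OneFP with probability $O(q^{-m-1})$. Every solvable system has Property One$^+$FP, so both claims follow. $\square$

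For large systems the situation is reversed.

**Proposition 6.2.** *Property One$^+$FP fails with probability at most $2m\cdot2^{-n/(3r)}$. Property OneFP holds with probability at most $\bigl(8\cdot2^{-n/(6r)}\bigr)^m$.*

**Proof.** In a given row, choose one of the two entries at random in each of $\ell$ columns. This produces $\ell$ independent draws, so these columns contain no matching pair with probability at most $\mathbb P(R\ge\ell)$. The first bound follows from Lemma 2.2 with $\ell=n$.

For the second, take two disjoint sets of $\lfloor n/2\rfloor$ columns. If the row has only one matching pair, then one of these sets contains none. This has probability at most $2\,\mathbb P(R\ge\lfloor n/2\rfloor)\le8\cdot2^{-n/(6r)}$, and the rows are independent. $\square$

Under the assumptions of Theorem 5.2, there is therefore a wide range
$$6r\log_2m\le n\le(1-\varepsilon)mr$$
in which, with probability tending to one as $m\to\infty$, the necessary condition of [5] holds but there is no integer solution. For $n\ge mr/2$, Property OneFP has probability at most $(8\cdot2^{-m/12})^m$. When $\mu$ is uniform on a large number $q$ of values, a row at the threshold contains on average $n^2/q\approx\pi m^2$ matching pairs.

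### 6.2. Integer max-linear programs

Consider the problem of maximising $f^T\otimes x$ over $x\in\mathbb Z^n$ subject to $Ax\oplus a=Bx\oplus b$. Here $f\in\mathbb R^n$ is arbitrary, and the vectors $a,b$ are column $n+1$ of the random matrices.

**Corollary 6.3.** *Assume (H1), and let $S=R_1+\dots+R_m$. The probabilities that the program is infeasible, has a finite optimum, and is unbounded differ by at most $2m^2(mr+1)/K$ from $\mathbb P(S>n)$, $\mathbb P(S=n)$ and $\mathbb P(S<n)$, respectively.*

**Proof.** A vector $x$ is feasible if and only if $(x,0)$ solves the system with $n+1$ columns. Hence the program is infeasible exactly when $\tau>n+1$. If $\tau=n+1$, then Lemma 2.1(b) provides a greatest feasible vector, which is optimal. If $\tau\le n$, then adding any large integer to all components of an integer solution of $Ax=Bx$ gives a feasible vector, so the program is unbounded (compare [5, Theorem 5.8]). Now apply Theorem 4.3. $\square$

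### 6.3. Systems with separated variables

For (1.2), generate independent columns, each consisting of $m$ independent copies of $U+\Phi$, and assign each column to $A$ or to $B$ by a fair coin. Let $\tau$ now be the total number of columns at which both matrices are nonempty and (1.2) first has an integer solution.

**Theorem 6.4.** *Theorems 4.3 and 5.2 hold for this $\tau$.*

**Proof.** Each row now has one entry in each column, and all entries of a column lie on the same side. A vector is again a solution exactly when every row has active entries on both sides. Lemma 2.1 and Section 3 use nothing else, so they remain valid. Almost surely $\tau<\infty$, since two columns on opposite sides are eventually equal.

We check Lemma 4.1, with its left-hand side averaged over the coins. Each spanning tree of the bipartite graph now gives one tree $G$, and its dominance does not depend on the coins. The weight $g_i(G)$ depends on the sides only through whether each child of row $i$ is on the same side as $p_i$. Since every column other than the root contains exactly one child, these $n-1$ comparisons are independent and fair. Thus $\prod_ig_i(G)$ again has mean $\prod_i\omega_\lambda(d_i)$.

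In Lemma 4.2, deleting $\xi_e$ may now make the problem infeasible. In that case $e$ belongs to $G$ and can be left out of the final union bound. The remaining arguments apply conditionally on the coins. $\square$

**Corollary 6.5.** *Let $A$ and $B$ both be $m\times n$, let $0<\varepsilon<1$ be fixed, and assume (H2) with $K\ge16Cr/\varepsilon^4$, where $C$ is the constant of Theorem 5.2. With probability tending to one as $m\to\infty$, the system $Ax=By$ has an integer solution if $n\ge(1+\varepsilon)mr/2$, and has none if $n\le(1-\varepsilon)mr/2$.*

**Proof.** The columns assigned to the two sides form two independent sequences, and we take $A$ and $B$ to consist of their first $n$ members. By Theorem 6.4 with $\varepsilon/2$, the first $\lceil(1+\varepsilon/2)mr\rceil$ generated columns form a solvable system with probability tending to one. By Chebyshev's inequality, with probability tending to one each side receives at most $(1+\varepsilon)mr/2$ of them. Adding columns preserves solvability, which proves the first claim.

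Similarly, with probability tending to one, the first $\lfloor(1-\varepsilon/2)mr\rfloor$ columns form a system that is not solvable, and each side receives at least $(1-\varepsilon)mr/2$ of them. This proves the second claim. $\square$
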